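# Unbiased Degrees of Freedom and the BIC: Inconsistent Model Selection with Adaptive Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Information criteria for the Adaptive Lasso usually measure complexity by the size of the active set, and the resulting BIC is selection consistent. That size is a biased estimate of the degrees of freedom. Bernardi, Canale and Stefanucci recently derived an unbiased estimate and proposed it for model selection. We ask whether BIC remains consistent after this correction. In general it does not, even with Gaussian errors and a fixed number of covariates. We find the exact limiting probability of selecting the true model: it is the probability that the unbiased estimate stays non-negative along a regularization path fitted to pure noise. For every exponent of the adaptive weights, there are designs with $q$ irrelevant covariates on which this limit is at most $0.95^{\lfloor (q-1)/4\rfloor}$. For the default weights we determine, to within one covariate, how many irrelevant covariates a given condition number allows before consistency can fail. The unbiased estimate is essentially unique, so changing it does not help. A sign constraint on the coefficients, however, gives both unbiasedness and consistency on every design.

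## 1 Introduction

A penalized regression method produces a path of candidate models, and an information criterion is a common way to choose among them. The criterion adds a multiple of the estimated degrees of freedom to the residual sum of squares. For the Lasso, the number of nonzero coefficients is both the dimension of the selected model and an unbiased estimate of the degrees of freedom (Zou et al., 2007). For the Adaptive Lasso (Zou, 2006) the penalty depends on the response, and these two quantities differ.

The consistency theory for the Adaptive Lasso uses the first of them. Wang and Leng (2007) proved that BIC with the active set size identifies the true model with probability tending to one, and Wang et al. (2009) allowed the dimension to grow. For penalties of SCAD type, Wang et al. (2007) and Zhang et al. (2010) obtained consistency with an approximate trace formula for the degrees of freedom. These results suggest that the choice of complexity measure matters little in large samples.

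Formally, the degrees of freedom of a fit $\widehat y$ are

$$
df=\frac1{\sigma^2}\sum_{i=1}^n \operatorname{Cov}(y_i,\widehat y_i). \tag{1}
$$

If $y$ is Gaussian with covariance $\sigma^2I_n$ and $\widehat y$ is Lipschitz in $y$, the divergence of $\widehat y$ is unbiased for $df$ (Stein, 1981). Sardy (2012) computed this divergence for the Adaptive Lasso through a linear system and observed that the resulting risk estimate is erratic. Bernardi et al. (2025) obtained it in closed form and used it in BIC. They showed that it exceeds the active set size when the penalized and least squares coefficients agree in sign. They assessed the corrected BIC numerically, without addressing its consistency. Kaufman and Rosset (2014) and Janson et al. (2015) describe other ways in which degrees of freedom depart from model size, but their results concern the expectation in Equation (1).

In this paper we determine the limiting behavior of the corrected BIC. On overfitted models the correction does not vanish asymptotically, and it can make such a model appear less complex than the true one. The factor $\log n$ then works in favor of the wrong model. Our main result is that this can be the typical outcome: the limiting probability of correct selection can be exponentially small in the number of irrelevant covariates. On the same designs, the uncorrected BIC is consistent. We also identify designs on which the correction is safe, and we give a remedy for all others.

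### 1.1 Notation and organization of the paper

Let $y=X\beta+\epsilon$ with $\epsilon\sim N(0,\sigma^2I_n)$, where $X$ is $n\times p$ of rank $p<n$. We write $\widehat\beta^{\mathsf{LS}}$ for the least squares estimator, $\mathrm s(\cdot)$ for the sign and $\|\cdot\|$ for the Euclidean norm. Submatrices keep their original row and column labels, and $G_{\mathcal{BB}}^{-1}$ means $(G_{\mathcal{BB}})^{-1}$. For a fixed $\alpha>0$, the Adaptive Lasso is

$$
\widehat\beta_\gamma=\arg\min_{\beta}\ \frac12\|y-X\beta\|^2+\gamma\sum_{j=1}^p\frac{|\beta_j|}{|\widehat\beta^{\mathsf{LS}}_j|^{\alpha}} . \tag{2}
$$

Its active set $\mathcal A$ changes at finitely many values of $\gamma$, the *transition points*. Between them, the estimate of Bernardi et al. (2025, Theorem 1) is

$$
\widehat{df}_\gamma=|\mathcal A|+\alpha\gamma\sum_{j\in\mathcal A}\frac{\mathrm s(\widehat\beta_{\gamma,j})\,\mathrm s(\widehat\beta_j^{\mathsf{LS}})}{|\widehat\beta_j^{\mathsf{LS}}|^{1+\alpha}}\big[(X_{\mathcal A}^\top X_{\mathcal A})^{-1}\big]_{jj}. \tag{3}
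$$

We study the criteria

$$
IC(\gamma)=\frac{\|y-X\widehat\beta_\gamma\|^2}{n\sigma^2}+\frac{a_n}{n}\,\widehat{df}_\gamma,\qquad a_n\to\infty,\quad \frac{a_n}n\to0 . \tag{4}
$$

BIC is the case $a_n=\log n$. The infimum over non-transition points $\gamma>0$ need not be attained, so we let $\widehat\gamma$ be any such point at which $IC$ is within $1/n$ of it. The selected model $\widehat{\mathcal A}$ is the active set at $\widehat\gamma$.

In the limits, $p$, $\beta$ and $\sigma$ are fixed, and $C_n=X^\top X/n$ converges to a positive definite matrix $C$. Let $\mathcal S=\{j:\beta_j\ne0\}$, let $\mathcal N$ be its complement, and assume $q=|\mathcal N|\ge1$. The Gram matrix of the irrelevant covariates, after projecting out the relevant ones, is

$$
\Gamma=C_{\mathcal{NN}}-C_{\mathcal{NS}}C_{\mathcal{SS}}^{-1}C_{\mathcal{SN}}, \tag{5}
$$

with $\Gamma=C$ when $\mathcal S$ is empty.

Section 2 states and discusses the results, Section 3 works out two examples, and Section 4 concludes. The main proofs are in the Appendix. The four lemmas they use are proved in the Supplementary Materials at the end.

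## 2 Main results

### 2.1 The limiting probability of correct selection

We first write the problem in terms of a Gram matrix and a least squares vector. For $G$ positive definite, $b$ with nonzero entries and $\lambda>0$, let

$$
\theta=\theta_\lambda(G,b)=\arg\min_\theta\ \frac12(\theta-b)^\top G(\theta-b)+\lambda\sum_j|b_j|^{-\alpha}|\theta_j| . \tag{6}
$$

Put $\delta=b-\theta$ and $v=G\delta$. The solution is continuous in $(\lambda,b)$ and is characterized by

$$
|v_j|\le\lambda|b_j|^{-\alpha}\ \text{ for all } j,\qquad v_j=\lambda\,\mathrm s(\theta_j)|b_j|^{-\alpha}\ \text{ if }\theta_j\ne0. \tag{7}
$$

Let $\mathcal A_\lambda$ be the active set, and let $\mathcal E_\lambda\supseteq\mathcal A_\lambda$ be the set where the inequality in (7) is an equality. Define

$$
D_{\lambda,\mathcal B}(G,b)=|\mathcal B|+\alpha\sum_{j\in\mathcal B}\frac{v_j}{b_j}\big[G_{\mathcal{BB}}^{-1}\big]_{jj},\qquad D_\lambda=D_{\lambda,\mathcal A_\lambda}. \tag{8}
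$$

Then $\widehat{df}_\gamma=D_\gamma(X^\top X,\widehat\beta^{\mathsf{LS}})$. Selection is governed by

$$
P_\alpha(\Gamma)=\mathbb P\big\{D_\lambda(\Gamma,b)\ge0\ \text{ for all }\lambda>0\big\},\qquad b\sim N(0,\Gamma^{-1}). \tag{9}
$$

This is the probability that the estimate (3) never becomes negative when pure noise is regressed on a design with Gram matrix $\Gamma$.

**Theorem 1.** *For every $\alpha>0$ and every criterion of the form (4),*

$$
\mathbb P(\widehat{\mathcal A}=\mathcal S)\to P_\alpha(\Gamma),\qquad \mathbb P(\widehat{\mathcal A}\supsetneq\mathcal S)\to1-P_\alpha(\Gamma).
$$

*The same holds if $\sigma^2$ in (4) is replaced by a consistent estimator.*

The limit does not depend on the sizes of the nonzero coefficients or on $a_n$. In particular, a heavier penalty does not reduce the limiting probability of overfitting.

When $\beta=0$ and $X^\top X=n\Gamma$, the obstruction is present at every sample size. A nonzero solution of (2) has a smaller residual sum of squares than the zero vector. If its estimated degrees of freedom are also negative, it beats the true model for every $a_n\ge0$.

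Inconsistency does not require a search over the whole path.

**Corollary 1.** *Suppose $P_\alpha(\Gamma)<1$. Let (4) be minimized over any grid containing a deterministic point $\gamma_n$ such that $n^{(\alpha-1)/2}\gamma_n$ has a finite positive limit. Then $\limsup_n\mathbb P(\widehat{\mathcal A}=\mathcal S)<1$.*

For the default exponent $\alpha=1$, one fixed positive grid point is enough.

### 2.2 How small the limit can be

For pure noise, Equation (1) gives $df=\mathbb E(y^\top\widehat y)/\sigma^2$, and (7) implies $y^\top\widehat y\ge\|\widehat y\|^2$. Thus $D_\lambda$ has positive mean at each fixed $\lambda$. Nevertheless, nearly every path can contain a negative value.

**Theorem 2.** *For every $\alpha>0$ and $q\ge5$, there is a positive definite $q\times q$ correlation matrix $\Gamma$ with*

$$
P_\alpha(\Gamma)\le0.95^{\lfloor (q-1)/4\rfloor}.
$$

Take $C$ block diagonal, with this $\Gamma$ for the irrelevant covariates and any block for the relevant ones. By Theorem 1, the corrected BIC then overfits with limiting probability at least 5% for $q=5$, above 50% for $q=57$, and above 99% for $q=361$. The bound is the same for every $\alpha>0$, although the correction in (3) disappears at $\alpha=0$.

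The construction uses pairs of nearly collinear covariates. When the path passes from one member of a pair to the other, both are briefly active. At that moment the estimate is close to $2-H$, where $H$ is a ratio of two Gaussian variables whose law does not involve $\alpha$. We arrange for successive pairs to replace one another in the active set. The path then offers many independent chances of a negative value, each with only two active covariates.

### 2.3 Designs on which consistency is preserved

We now take $\alpha=1$. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\Gamma$, and put $r=(\kappa-1)/(\kappa+1)$.

**Theorem 3.** *Let $\alpha=1$.*

1. *If $(q+2)r^2\le4$, then $P_1(\Gamma)=1$.*
2. *If $r\in(0,1)$ and $(q+1)r^2>4$, there is a $q\times q$ correlation matrix with this value of $r$ and $P_1(\Gamma)<1$.*

For each condition number, at most one value of $q$ is left undecided. For example, $\kappa=3$ guarantees consistency with up to 14 irrelevant covariates and does not guarantee it with 16 or more. The corrected BIC is always consistent when $q\le2$ or when $C$ is the identity. No bound $\kappa\le\kappa_0$ with $\kappa_0>1$ suffices in all dimensions.

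### 2.4 Reconciling unbiasedness and consistency

One could look for another unbiased estimate with better behavior along the path. There is none based on the sufficient statistic.

**Theorem 4.** *Let $T_\gamma$ be a function of $(\widehat\beta^{\mathsf{LS}},\|y-X\widehat\beta^{\mathsf{LS}}\|^2)$ that is unbiased for the degrees of freedom of (2), for all $\beta$, $\sigma^2$ and $\gamma>0$. Suppose that $\gamma\mapsto T_\gamma$ is continuous from at least one side at every point. Then, almost surely, $T_\gamma=\widehat{df}_\gamma$ at all non-transition points. Consequently Theorems 1–3 also apply to the criterion built from $T_\gamma$.*

It remains to modify the estimator or to accept some bias. The *sign-constrained Adaptive Lasso* solves (2) subject to $\beta_j\widehat\beta_j^{\mathsf{LS}}\ge0$ for all $j$. For $\alpha=1$ it is the non-negative garrote of Breiman (1995), as noted by Zou (2006).

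**Theorem 5.** *For the sign-constrained Adaptive Lasso,*

$$
\widehat{df}^{\,+}_\gamma=|\mathcal A|+\alpha\gamma\sum_{j\in\mathcal A}\frac{[(X_{\mathcal A}^\top X_{\mathcal A})^{-1}]_{jj}}{|\widehat\beta_j^{\mathsf{LS}}|^{1+\alpha}} \tag{10}
$$

*is unbiased for the degrees of freedom, and criterion (4) built from it is selection consistent for every $C$ and every $\alpha>0$. For the unconstrained estimator, criterion (4) is selection consistent if $\widehat{df}_\gamma$ is replaced by $\max\{|\mathcal A|,\widehat{df}_\gamma\}$.*

The garrote and the Adaptive Lasso are often treated as nearly interchangeable. When each is tuned by BIC with its own unbiased degrees of freedom, the first is always consistent, while the second can fail with limiting probability arbitrarily close to one.

## 3 Examples

Both examples have $\alpha=1$ and are exact calculations.

### 3.1 Three irrelevant covariates

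Let

$$
\Gamma^{-1}=\begin{pmatrix}29&16&16\\16&10&8\\16&8&10\end{pmatrix},\qquad b=(1,1,1)^\top,\qquad\lambda=\frac25 .
$$

The leading minors are 29, 34 and 20, so $\Gamma$ is positive definite. For $v=\lambda(-1,1,1)^\top$ we get $\delta=\lambda(3,2,2)^\top$ and $\theta=(-1,1,1)^\top/5$. Hence (7) holds, and

$$
D_\lambda=3+\tfrac25(-29+10+10)=-\tfrac35 .
$$

All coefficients are nonzero, so $D_\lambda<0$ on a neighborhood of $b$ and $P_1(\Gamma)<1$. By Theorem 3, three is therefore the smallest number of irrelevant covariates for which the corrected BIC can be inconsistent.

### 3.2 Equicorrelated covariates

Let $C$ have unit diagonal and all off-diagonal entries equal to $\rho_0\in(0,1)$. Then $\Gamma$ is a multiple of the equicorrelation matrix with parameter $\rho=\rho_0/(1+|\mathcal S|\rho_0)$. The multiple does not affect (9), so we drop it.

Suppose $\rho q\ge5$ and take $b=(-t,1,\dots,1)^\top$. Then $(\Gamma b)_1=\rho(q-1)-t$, and $(\Gamma b)_k=1+\rho(q-2)-\rho t$ for $k>1$. At $t=\rho(q-1)/2$, the first inequality in condition (A.9) of the Appendix reads

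$$
\rho^2(q^2-1)>4+4\rho(q-2),
$$

which follows from $\rho q\ge5$. For slightly smaller $t$, both inequalities in (A.9) hold. The corrected BIC is therefore inconsistent whenever

$$
q\ge5\,(|\mathcal S|+1/\rho_0).
$$

With correlation $1/2$ and three relevant covariates, 25 irrelevant ones suffice.

## 4 Conclusions

Removing the bias from the degrees of freedom of the Adaptive Lasso can destroy the consistency of BIC. Unbiasedness controls the mean at each value of the regularization parameter, whereas selection depends on the minimum along the path. Theorem 1 identifies the resulting limit, and Theorem 2 shows that it can be exponentially small. When the aim is to recover the true model, the unbiased estimate should be combined with a sign constraint or bounded below by the active set size.

Theorem 2 is a worst-case statement. Its designs are extremely collinear, and the negative values it exhibits occur on short intervals that a coarse grid may miss. For the designs of Theorem 3 and Section 3, and for grids, we have proved only that the failure probability stays bounded away from zero, and it may be small. We do not know the exact order of $\inf_\Gamma P_\alpha(\Gamma)$ as $q$ grows. The Adaptive Group Lasso with groups larger than one needs a separate analysis.

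## Appendix: Proofs

**Proof of Theorem 1.** Put $b_n=\sqrt n\,\widehat\beta^{\mathsf{LS}}/\sigma$ and $\lambda=\gamma\,n^{(\alpha-1)/2}\sigma^{-1-\alpha}$. Then $\sqrt n\,\widehat\beta_\gamma/\sigma=\theta_\lambda(C_n,b_n)$ and $\widehat{df}_\gamma=D_\lambda(C_n,b_n)$. Let $\widehat\sigma^2$ be the variance used in (4). Up to a term free of $\lambda$, $n\,IC/a_n$ equals

$$
J_n(\lambda)=\frac{\sigma^2}{\widehat\sigma^2a_n}\,\delta^\top C_n\delta+D_\lambda(C_n,b_n),
$$

and the selected value $\widehat\lambda_n$ minimizes $J_n$ over non-transition points to within $1/a_n$.

The triple $(b_{n,\mathcal S}/\sqrt n,\ b_{n,\mathcal N},\ \widehat\sigma^2)$ determines $J_n$ and the path. It converges in law to $(\beta_{\mathcal S}/\sigma,\ b,\ \sigma^2)$ with $b\sim N(0,\Gamma^{-1})$. By Skorokhod's representation we may assume that the convergence is almost sure. Fix a convergent realization for which $b$ satisfies Lemma 2. Below, $L$ is the constant of Lemma 1, and $c_1,c_2,c_3$ are positive and do not depend on $n$ or $\lambda$.

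Choose $\lambda_0$ with $\lambda_0^{1/(1+\alpha)}>L\max_j|b_j|$. For large $n$ and $\lambda\in[\lambda_0,2\lambda_0]$, Lemma 1 shows that no index of $\mathcal N$ is active and that $\delta$ is bounded. The active set is then $\mathcal S$, and $J_n(\lambda)=|\mathcal S|+o(1)$ by (8). Hence

$$
\limsup_n J_n(\widehat\lambda_n)\le|\mathcal S|. \tag{A.1}
$$

If some $j\in\mathcal S$ is inactive, then $\delta_j=b_{n,j}$. Uniformly over such $\lambda$,

$$
J_n(\lambda)\ge c_1n/a_n-L\to\infty. \tag{A.2}
$$

Thus $\widehat{\mathcal A}\supseteq\mathcal S$ for large $n$. Uniformly over all $\lambda$ with active set $\mathcal S$, Equation (8) gives

$$
J_n(\lambda)\ge|\mathcal S|+c_2\frac{\|\delta\|^2}{a_n}-c_3\frac{\|\delta\|}{\sqrt n}\ge|\mathcal S|-\frac{c_3^2a_n}{4c_2n}=|\mathcal S|-o(1). \tag{A.3}
$$

Suppose alternative (I) of Lemma 2 holds at $\lambda$. Take non-transition points $\lambda_n\to\lambda$. By Lemmas 1 and 3, $J_n(\lambda_n)\to|\mathcal S|+D_\lambda(\Gamma,b)<|\mathcal S|$. With (A.3), this shows that $\widehat{\mathcal A}\supsetneq\mathcal S$ for large $n$.

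Suppose instead that (II) holds and that $\widehat{\mathcal A}\supsetneq\mathcal S$ along a subsequence. An index of $\mathcal N$ is then active, so $\widehat\lambda_n$ is bounded by Lemma 1. Pass to a further subsequence on which $\widehat\lambda_n\to\lambda\ge0$ and $\widehat{\mathcal A}=\mathcal S\cup\mathcal B$ for a fixed nonempty $\mathcal B$. By Lemma 3, $\liminf J_n(\widehat\lambda_n)$ is at least $|\mathcal S|+D_{\lambda,\mathcal B}(\Gamma,b)$ if $\lambda>0$, and at least $p$ if $\lambda=0$. Both contradict (A.1). Hence $\widehat{\mathcal A}=\mathcal S$ for large $n$.

These conclusions hold for every admissible choice of $\widehat\lambda_n$. Alternative (II) implies the event in (9) and alternative (I) excludes it, so (II) has probability $P_\alpha(\Gamma)$. The theorem follows. ∎

**Proof of Corollary 1.** The rescaled grid points $\lambda_n$ converge to some $\lambda>0$. Since $P_\alpha(\Gamma)<1$, some $b$ satisfies alternative (I). The sets $\mathcal A_\lambda$ and $\mathcal E_\lambda$ and the value $D_\lambda$ are invariant under $(b,\lambda)\mapsto(tb,t^{1+\alpha}\lambda)$ for $t>0$. We may therefore assume that (I) holds at this particular $\lambda$. By continuity it holds there for an open set of vectors $b$, which has positive probability. For these vectors, Lemmas 1 and 3 give $\lim J_n(\lambda_n)<|\mathcal S|$. By (A.3), the true model is eventually not selected. ∎

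**Proof of Theorem 2.** We first treat $q=4K+1$.

*Step 1: the design.* Let $d=7K+4K/\alpha$. For small $\varepsilon>0$ and $k=1,\dots,2K$, put

$$
\tau_k=\varepsilon^{d+k},\qquad\phi_k=\varepsilon^{d-k},\qquad\Delta_k=\varepsilon^{d-3k+1},\qquad M=\varepsilon^{-2d}.
$$

All limits in this proof are as $\varepsilon\to0$. We have $\tau_k=o(\phi_k)$, $\phi_k=o(\Delta_k)$ and $\Delta_k\to0$. Also $\phi_l=o(\phi_k)$ when $l<k$. For all $k$ and $l$,

$$
\frac1{M\tau_k}=\phi_k,\quad M\tau_k^2=\varepsilon^{2k},\quad\phi_l=o(\varepsilon^{2k}),\quad\frac{\varepsilon^{2k}\Delta_l}{\phi_l}=\varepsilon^{2(k-l)+1},\quad\frac{\varepsilon^{2k}}{\Delta_{2K}^{\alpha}}\to\infty . \tag{A.4}
$$

Decompose $\mathbb R^q$ orthogonally into $K$ planes and the span of orthonormal vectors $e_0,e_*,f_2,\dots,f_{2K}$. Set $f_1=0$. In the $i$th plane choose unit vectors $u_{2i-1},u_{2i}$ at an angle of $45^\circ$. Define

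$$
\bar x_k=c_ke_0+\phi_kf_k,\qquad x_k^\pm=\bar x_k\pm\tau_ku_k,\qquad x_*=\frac1R\Big(e_*-2\sum_{k=1}^{2K}\nu_k\bar x_k\Big),
$$

where $\nu_k=(-1)^kM(1-\Delta_k)$, and $c_k,R>0$ are chosen so that $x_k^\pm$ and $x_*$ are unit vectors. Then $c_k=1+O(\phi_k^2)$ and $\|x_k^\pm-e_0\|=O(\phi_k)$. Since $\sum_k(-1)^k=0$, we also have $1\le R=O(M\Delta_{2K})$.

The span of these $q$ vectors contains every $u_k$ and $\bar x_k$. It therefore contains $e_0$, every $f_k$ and $e_*$, so the vectors form a basis. Their Gram matrix $\Gamma_\varepsilon$ is a positive definite correlation matrix.

*Step 2: the weights.* Let $g\sim N(0,I_q)$, and let $b$ be its coordinate vector in this basis. Then $b\sim N(0,\Gamma_\varepsilon^{-1})$. In (7), $v_j$ is the inner product of the $j$th basis vector with the residual $g-\sum_i\theta_ix_i$. Write

$$
g=Ze_0+Ue_*+\sum_{k\ge2}F_kf_k+\sum_kV_ku_k,\qquad W_k=u_k^\top g,\qquad H_k=W_k/V_k,
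$$

and set $F_1=0$. None of these variables depends on $\varepsilon$. Direct substitution gives

$$
b_*=RU,\qquad b_k^\pm=\nu_kU+\frac{\xi_k}2\pm\frac{V_k}{2\tau_k},
$$

where $\xi_k=F_k/\phi_k$ for $k\ge2$ and $\xi_1=(Z-\sum_{k\ge2}c_k\xi_k)/c_1$.

Fix $g$ with $Z$, $U$ and all $V_k$ nonzero. Every $\xi_k$ is $O(1/\phi_2)$, hence $o(1/\tau_k)$. By (A.4),

$$
b_k^\pm=(-1)^kMU\{1-\Delta_k+O(\phi_k)\},\qquad w_k^\pm:=|b_k^\pm|^{-\alpha}=\frac{1+\alpha\Delta_k+o(\Delta_k)}{(M|U|)^{\alpha}}. \tag{A.5}
$$

*Step 3: a point of the path with one active pair.* Let $\Omega_k$ be the event

$$
(-1)^kZU<0,\qquad H_k>2,\qquad ZF_k>0,
$$

with the last condition omitted for $k=1$. Suppose $g\in\Omega_k$. Replacing $g$ by $-g$ changes neither this event nor $D_\lambda$, so assume $Z>0$. Then $b_k^\pm<0$ for small $\varepsilon$, and the mean value theorem gives

$$
w_k^+-w_k^-=\alpha(M|U|)^{-1-\alpha}\,\frac{V_k}{\tau_k}\,\{1+o(1)\}.
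$$

Choose

$$
\lambda=\frac{2\tau_kW_k}{w_k^+-w_k^-},\qquad\text{so that}\qquad m:=\frac{\lambda}{(M|U|)^\alpha}=\frac{2H_k|U|}{\alpha}\,\varepsilon^{2k}\{1+o(1)\}. \tag{A.6}
$$

In particular $\lambda>0$. Define $\mu$ and $\eta=g-\mu\bar x_k$ by the equation

$$
\bar x_k^\top\eta=\lambda(w_k^++w_k^-)/2. \tag{A.7}
$$

The right side tends to zero and $\bar x_k\to e_0$. Hence $\mu\to Z>0$, and $\eta$ is bounded.

We claim that, for small $\varepsilon$, the solution at $\lambda$ has $\theta_k^+=\theta_k^-=\mu/2$ and all other coordinates zero. The residual of this vector is $\eta$, and we verify (7).

For the active pair, $u_k^\top\eta=W_k$. Equations (A.6) and (A.7) then give $(x_k^\pm)^\top\eta=\lambda w_k^\pm$ exactly.

For the other pairs, note that the right side of (A.7) is $m+O(m\Delta_k)$, which is $m+o(\phi_k)$ by (A.4). Since $f_k^\top\eta\to F_k$, we obtain $e_0^\top\eta=m-\phi_kF_k+o(\phi_k)$. Thus, for $l\ne k$,

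$$
(x_l^\pm)^\top\eta=m-\phi_kF_k+o(\phi_k)+O(\phi_l),\qquad\lambda w_l^\pm=m+\alpha m\Delta_l\{1+o(1)\}. \tag{A.8}
$$

The inner product is positive, because every $\phi_l$ is $o(m)$. If $l<k$, then $F_k>0$ and $\phi_l=o(\phi_k)$, so the inner product is below $m$, which is below $\lambda w_l^\pm$. If $l>k$, the inner product is $m+O(\phi_l)$, while $m\Delta_l/\phi_l\to\infty$ by (A.4). It is again below $\lambda w_l^\pm$.

Finally, $x_*^\top\eta$ is bounded, while $\lambda|b_*|^{-\alpha}=m(M/R)^\alpha\to\infty$ by (A.4). This proves the claim.

*Step 4: the degrees of freedom.* The two active columns have inner product $1-2\tau_k^2$. Both diagonal entries of their inverse Gram matrix therefore equal $1/\{4\tau_k^2(1-\tau_k^2)\}$. By (A.4)–(A.6),

$$
\frac{v_k^\pm}{b_k^\pm}=-\frac{m}{M|U|}\{1+o(1)\}=-\frac{2H_k\tau_k^2}{\alpha}\{1+o(1)\}.
$$

Substituting in (8) gives $D_\lambda\to2-H_k<0$. So for almost every $g\in\bigcup_k\Omega_k$, the path contains a negative value for all small $\varepsilon$. Fatou's lemma yields

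$$
\limsup_{\varepsilon\to0}P_\alpha(\Gamma_\varepsilon)\le\mathbb P\Big(\bigcap_k\Omega_k^c\Big).
$$

*Step 5: the probability.* Write the partner of $u_k$ in its plane as $(u_k+u_k^\perp)/\sqrt2$, with $u_k^\perp$ a unit vector orthogonal to $u_k$. Let $W_k'=g^\top u_k^\perp$. Then $V_k=W_k-W_k'$, so $H_k>2$ exactly when $1/2<W_k'/W_k<1$. The ratio is standard Cauchy, and hence

$$
\mathbb P(H_k>2)=\frac{\arctan1-\arctan(1/2)}{\pi}=\frac{\arctan(1/3)}{\pi}.
$$

Condition on $(Z,U)$. For each $i$, exactly one $k\in\{2i-1,2i\}$ satisfies $(-1)^kZU<0$. The remaining conditions for these $K$ indices involve different planes and different variables $F_k$, so they are independent. Therefore

$$
\mathbb P\Big(\bigcap_k\Omega_k^c\Big)\le\Big(1-\frac{\arctan(1/3)}{2\pi}\Big)^K<0.949^K .
$$

A sufficiently small $\varepsilon$ gives the theorem for $q=4K+1$.

For other $q$, append up to three orthonormal columns orthogonal to all the rest. Their least squares coefficients and residual inner products do not depend on $\varepsilon$. The value $\lambda$ in (A.6) tends to infinity, because $m(M/R)^\alpha\to\infty$ and $R\ge1$. These columns therefore stay inactive in Step 3, and the proof is unchanged. ∎

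**Proof of Theorem 3.** For part 1, it suffices to show that no active $\theta_j$ has sign opposite to $b_j$, since then $D_\lambda\ge|\mathcal A_\lambda|\ge0$. Put $t_k=v_k\delta_k$. By (S.1) below, $t_k\le\lambda$ for every $k$. If $\theta_jb_j<0$, then (7) gives

$$
t_j=-\lambda(1+|\theta_j|/|b_j|)<-\lambda .
$$

Let $T_+$ and $T_-$ be the sums of the positive and negative parts of the $t_k$. Then $T_+\le(q-1)\lambda$ and $T_->\lambda$. The Kantorovich inequality states that $\delta^\top\Gamma\delta\ge\sqrt{1-r^2}\,\|\delta\|\|\Gamma\delta\|$. Combined with the Cauchy–Schwarz inequality, it gives

$$
0<\sqrt{1-r^2}\le\frac{\delta^\top v}{\|\delta\|\|v\|}\le\frac{T_+-T_-}{T_++T_-}<\frac{q-2}q .
$$

Hence $q\ge3$ and $r^2>4(q-1)/q^2>4/(q+2)$, contrary to the assumption.

For part 2, suppose that $\Gamma$ has unit diagonal and that some $b$ with nonzero entries satisfies

$$
|b_1(\Gamma b)_1|>\max_{k>1}|b_k(\Gamma b)_k|,\qquad\frac{(\Gamma b)_1}{b_1}<-1. \tag{A.9}
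$$

By (7), the solution vanishes exactly when $\lambda\ge|b_1(\Gamma b)_1|$. Just below this value the active set is $\{1\}$, and $D_\lambda$ is close to $1+(\Gamma b)_1/b_1<0$. Condition (A.9) is open in $b$, so it implies $P_1(\Gamma)<1$.

Now let $e=(1,0,\dots,0)^\top$ and $\iota=(0,1,\dots,1)^\top/\sqrt{q-1}$, and take

$$
\Gamma=I_q+r(e\iota^\top+\iota e^\top),\qquad b=\iota-te.
$$

This correlation matrix has extreme eigenvalues $1\pm r$. We have $(\Gamma b)_1=r-t$, and $b_k(\Gamma b)_k=(1-rt)/(q-1)$ for $k>1$. At $t=r/2$, the first inequality in (A.9) is equivalent to $(q+1)r^2>4$. For slightly smaller $t$, both inequalities hold. ∎

**Proof of Theorem 4.** By Lemma 4, $T_\gamma-\widehat{df}_\gamma$ has mean zero for all $\beta$ and $\sigma^2$. It is a function of the complete sufficient statistic of the normal linear model, so it vanishes almost surely. This holds simultaneously for all rational $\gamma>0$. The function $\widehat{df}_\gamma$ is continuous at non-transition points. One-sided continuity of $T_\gamma$ extends the equality to all of them. ∎

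**Proof of Theorem 5.** Under the sign constraint, (8) reduces to (10), and unbiasedness follows from Lemma 4. The proofs of (A.1) and (A.2) use only Lemma 1 and Equation (8). They therefore apply to the constrained estimator. They also apply to the unconstrained estimator with $\max\{|\mathcal A_\lambda|,D_\lambda\}$ in place of $D_\lambda$. In both cases $\widehat{\mathcal A}\supseteq\mathcal S$ for large $n$. In both cases every overfitted model has $J_n\ge|\mathcal S|+1$, so (A.1) excludes it. ∎

## References

Amann, N. and Schneider, U. (2018). Uniform asymptotics and confidence regions based on the adaptive Lasso with partially consistent tuning. arXiv:1810.02665.

Bernardi, M., Canale, A. and Stefanucci, M. (2025). Degrees of freedom in penalized regression: model selection with adaptive penalties. arXiv:2511.21595.

Breiman, L. (1995). Better subset regression using the nonnegative garrote. *Technometrics*, 37, 373–384.

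Janson, L., Fithian, W. and Hastie, T. (2015). Effective degrees of freedom: a flawed metaphor. *Biometrika*, 102, 479–485.

Kaufman, S. and Rosset, S. (2014). When does more regularization imply fewer degrees of freedom? Sufficient conditions and counterexamples. *Biometrika*, 101, 771–784.

Sardy, S. (2012). Smooth blockwise iterative thresholding: a smooth fixed point estimator based on the likelihood's block gradient. *Journal of the American Statistical Association*, 107, 800–813.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1135–1151.

Wang, H. and Leng, C. (2007). Unified LASSO estimation by least squares approximation. *Journal of the American Statistical Association*, 102, 1039–1048.

Wang, H., Li, B. and Leng, C. (2009). Shrinkage tuning parameter selection with a diverging number of parameters. *Journal of the Royal Statistical Society B*, 71, 671–683.

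Wang, H., Li, R. and Tsai, C.-L. (2007). Tuning parameter selectors for the smoothly clipped absolute deviation method. *Biometrika*, 94, 553–568.

Zhang, Y., Li, R. and Tsai, C.-L. (2010). Regularization parameter selections via generalized information criterion. *Journal of the American Statistical Association*, 105, 312–323.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association*, 101, 1418–1429.

Zou, H., Hastie, T. and Tibshirani, R. (2007). On the "degrees of freedom" of the lasso. *Annals of Statistics*, 35, 2173–2192.

## Supplementary Materials: Technical results

Under the sign constraint, the inequality in (7) becomes $\mathrm s(b_j)v_j\le\lambda|b_j|^{-\alpha}$, and the equality on the active set is unchanged. For the unconstrained estimator with $\alpha=1$, inequality (S.1) is Lemma 1 of Amann and Schneider (2018).

**Lemma 1.** *Let $G$ have order $p$ and eigenvalues in $[g_0,g_1]$, with $g_0>0$. There is a constant $L=L(p,\alpha,g_0,g_1)$ such that, with or without the sign constraint,*

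$$
\|\delta\|\le L\lambda^{1/(1+\alpha)},\qquad|D_\lambda|\le L,
$$

*and every active $j$ satisfies $\lambda^{1/(1+\alpha)}\le L|b_j|$ and $|v_j/b_j|\le L$.*

*Proof.* Suppose $v_k\delta_k>0$. If $\theta_k=0$, then $\delta_k=b_k$. Otherwise $\theta_k$, $v_k$ and $\delta_k$ have the same sign, so $|b_k|=|\theta_k|+|\delta_k|$. In both cases $|\delta_k|\le|b_k|$ and $|v_k|\le\lambda|b_k|^{-\alpha}$. Hence

$$
v_k\delta_k>0\quad\Longrightarrow\quad|v_k||\delta_k|^\alpha\le\lambda. \tag{S.1}
$$

If $\delta\ne0$, some $k$ has $v_k\delta_k\ge g_0\|\delta\|^2/p$. Since $|\delta_k|\le\|\delta\|$ and $|v_k|\le g_1\|\delta\|$, this index satisfies $|v_k|\ge g_0\|\delta\|/p$ and $|\delta_k|\ge g_0\|\delta\|/(pg_1)$. Now (S.1) gives the bound on $\|\delta\|$.

For active $j$ we have $\lambda|b_j|^{-\alpha}=|v_j|\le g_1\|\delta\|$. This gives the lower bound on $|b_j|$, and then the bound on $|v_j/b_j|$. The bound on $D_\lambda$ follows from (8) and $[G_{\mathcal{AA}}^{-1}]_{jj}\le1/g_0$. ∎

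The next lemma includes an adaptive version of the fact that Lasso variables enter and leave one at a time (Zou et al., 2007, Lemma 7).

**Lemma 2.** *For Lebesgue-almost every $b$, exactly one of the following holds for the problem $(\Gamma,b)$.*

*(I) For some $\lambda>0$, $\mathcal A_\lambda=\mathcal E_\lambda$ and $D_\lambda<0$.*

*(II) $D_{\lambda,\mathcal B}>0$ for every $\lambda>0$ and every nonempty $\mathcal B$ with $\mathcal A_\lambda\subseteq\mathcal B\subseteq\mathcal E_\lambda$.*

*Proof.* The alternatives are clearly exclusive. Fix an open orthant for $b$, a nonempty set $\mathcal E$ and signs $(s_k)_{k\in\mathcal E}$. For $j\in\mathcal E$, put

$$
\ell_j=\big[\Gamma_{\mathcal{EE}}^{-1}(\Gamma b)_{\mathcal E}\big]_j,\qquad h_j=\sum_{k\in\mathcal E}\big[\Gamma_{\mathcal{EE}}^{-1}\big]_{jk}s_k|b_k|^{-\alpha}.
$$

Here $\ell_j$ is $b_j$ plus a linear form in the coordinates outside $\mathcal E$. If $\mathcal E=\mathcal E_\lambda$ and $s_k=\mathrm s(v_k)$, then (7) gives

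$$
\theta_j=\ell_j-\lambda h_j,\qquad j\in\mathcal E. \tag{S.2}
$$

For $j\in\mathcal E$, $i\in\mathcal E\setminus\{j\}$ and nonempty $\mathcal B\subseteq\mathcal E$, consider the three functions

$$
\ell_j,\qquad\ell_ih_j-\ell_jh_i,\qquad|\mathcal B|h_j+\alpha\ell_j\sum_{k\in\mathcal B}\frac{s_k|b_k|^{-\alpha}}{b_k}\big[\Gamma_{\mathcal{BB}}^{-1}\big]_{kk}. \tag{S.3}
$$

Each is a finite linear combination of monomials in the $|b_k|$ with real exponents, and distinct monomials of this kind are linearly independent. In the first function, $|b_j|$ has coefficient $\pm1$. In the second, $|b_i||b_j|^{-\alpha}$ has coefficient $\pm[\Gamma_{\mathcal{EE}}^{-1}]_{jj}$. In the third, $|b_j|^{-\alpha}$ has coefficient $s_j|\mathcal B|[\Gamma_{\mathcal{EE}}^{-1}]_{jj}$, plus $s_j\alpha[\Gamma_{\mathcal{BB}}^{-1}]_{jj}$ if $j\in\mathcal B$.

All three are thus nonzero real analytic functions, and their zero sets are null. Take $b$ outside these sets, for all of the finitely many choices. Suppose (II) fails, so that $D_{\lambda,\mathcal B}\le0$ for some admissible pair $(\lambda,\mathcal B)$.

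If $\mathcal A_\lambda=\mathcal E_\lambda$, these sets and their signs are constant near $\lambda$. There $D_{\lambda'}=|\mathcal B|+c\lambda'$ with $c<0$, and a slightly larger $\lambda'$ gives (I).

Otherwise, put $\mathcal E=\mathcal E_\lambda$ and $s_k=\mathrm s(v_k)$. The second function in (S.3) is nonzero, so (S.2) shows that $\mathcal E\setminus\mathcal A_\lambda$ is a single index $j$. The first is nonzero, so $h_j\ne0$ and $\lambda=\ell_j/h_j$. The third then equals $h_jD_{\lambda,\mathcal B}$, so $D_{\lambda,\mathcal B}<0$.

For $\lambda'$ near $\lambda$, continuity gives $\mathcal A_\lambda\subseteq\mathcal A_{\lambda'}\subseteq\mathcal E_{\lambda'}\subseteq\mathcal E$, with unchanged signs. On the side where $s_j(\ell_j-\lambda'h_j)>0$, formula (S.2) satisfies (7), so $\mathcal A_{\lambda'}=\mathcal E_{\lambda'}=\mathcal E$. On the other side, $\mathcal E_{\lambda'}=\mathcal E$ would give $\theta_j$ the sign opposite to $v_j$, so $\mathcal A_{\lambda'}=\mathcal E_{\lambda'}=\mathcal A_\lambda$. On one of the two sides both sets therefore equal $\mathcal B$, and $D_{\lambda'}\to D_{\lambda,\mathcal B}<0$ there. This gives (I). ∎

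**Lemma 3.** *Let $C_n\to C$, let $|b_{n,j}|\to\infty$ for $j\in\mathcal S$, and let $b_{n,\mathcal N}\to b$, where $b$ has nonzero entries. Let $\lambda_n\to\lambda\in[0,\infty)$. If $\lambda=0$, then $D_{\lambda_n}(C_n,b_n)\to p$. If $\lambda>0$, the active set for large $n$ is $\mathcal S\cup\mathcal B_n$ with $\mathcal A_\lambda(\Gamma,b)\subseteq\mathcal B_n\subseteq\mathcal E_\lambda(\Gamma,b)$, and*

$$
D_{\lambda_n}(C_n,b_n)=|\mathcal S|+D_{\lambda,\mathcal B_n}(\Gamma,b)+o(1).
$$

*Proof.* If $\lambda=0$, Lemma 1 gives $\delta_n\to0$. Then every coordinate is eventually active and $v_n\to0$, which proves the first claim.

Let $\lambda>0$. The vectors $\delta_n$ are bounded, so all of $\mathcal S$ is eventually active. By (7), $v_{n,\mathcal S}\to0$. Every limit point $\delta$ of $\delta_n$ thus satisfies $(C\delta)_{\mathcal S}=0$, and hence $(C\delta)_{\mathcal N}=\Gamma\delta_{\mathcal N}$. The conditions (7) on $\mathcal N$ pass to the limit and become those of the problem $(\Gamma,b)$.

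By uniqueness, $\theta_{n,\mathcal N}$ and $v_{n,\mathcal N}$ converge to the corresponding vectors of that problem. This gives the two inclusions. In the sum in (8), the terms with $j\in\mathcal S$ tend to zero. For each $\mathcal B\subseteq\mathcal N$, the $\mathcal B$-block of the inverse of $C_{\mathcal S\cup\mathcal B,\,\mathcal S\cup\mathcal B}$ is $\Gamma_{\mathcal{BB}}^{-1}$. The formula follows. ∎

The divergence in the last lemma is the one computed by Bernardi et al. (2025). We include the argument to verify the regularity needed for Stein's identity and to cover the sign constraint.

**Lemma 4.** *With or without the sign constraint, $D_\gamma(X^\top X,\widehat\beta^{\mathsf{LS}})$ is unbiased for the degrees of freedom, for every $\gamma>0$.*

*Proof.* Let $G=X^\top X$, and extend $b\mapsto\theta_\gamma(G,b)$ by requiring $\theta_j=0$ when $b_j=0$. The proof of Lemma 1 still applies, since $\delta_j=0$ for such $j$.

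Fix $b^0$ and let $\mathcal J$ be its support. By Lemma 1, the coordinates outside $\mathcal J$ are inactive near $b^0$. The remaining coordinates minimize a strongly convex function over a fixed convex set. Its minimizer is Lipschitz in the linear term $(Gb)_{\mathcal J}$ and in the weights $(|b_j|^{-\alpha})_{j\in\mathcal J}$, and these are smooth near $b^0$. So $\theta$ is locally Lipschitz in $b$.

On the set where the active set is $\mathcal A$ and the signs are $s$,

$$
\theta_{\mathcal A}=G_{\mathcal{AA}}^{-1}\big\{(Gb)_{\mathcal A}-\gamma\,(s_j|b_j|^{-\alpha})_{j\in\mathcal A}\big\},\qquad\theta_{\mathcal A^c}=0 .
$$

Almost everywhere on this set, the Jacobian of $\theta$ is that of the right side. Its trace is $D_\gamma$, and its entries are uniformly bounded because $|v_j/b_j|\le L$ on $\mathcal A$. Hence $\theta$ is globally Lipschitz. The fit $\widehat y=X\theta_\gamma(G,G^{-1}X^\top y)$ is then Lipschitz in $y$, with divergence $D_\gamma$ almost everywhere. Stein's identity completes the proof. ∎
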